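# Learning Bayesian Networks with Bounded Dissociation Number: Faster Algorithms and the Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the task of learning an optimal Bayesian network on $n$ variables whose moralized graph has dissociation number at most $k$. Grüttemeier and Komusiewicz [JAIR 2022] solved it in $n^{3k}\cdot k^{O(k)}\cdot |I|^{O(1)}$ time, where $|I|$ is the input size. We give a deterministic algorithm with running time $n^{2k}\cdot |I|^{O(1)}$ and a randomized algorithm with running time $(2n)^k\cdot W\cdot |I|^{O(1)}$, where $W$ is the largest local score. We then reach the exponent $k$ deterministically and for arbitrary scores on a strictly larger class of networks with the same treewidth bound $k+1$. Under the Strong Exponential Time Hypothesis, the exponent $k$ is optimal up to an additive constant, even if all scores are 0 or 1. We also answer an open question by showing that an optimal network whose skeleton has dissociation number at most $k$ can be found in $|I|^{k+O(1)}$ time.

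## 1. Introduction

A Bayesian network describes a joint probability distribution by a directed acyclic graph (DAG) on the random variables. In Bayesian Network Structure Learning (BNSL), every variable has a score for each of its possible parent sets, and we look for a DAG with maximum total score. Inference in the learned network is efficient when its moralized graph has small treewidth (Darwiche, 2009). Unfortunately, learning is NP-hard already under the treewidth bound 2 (Korhonen & Parviainen, 2013). This motivates stronger constraints that keep both tasks tractable. We study how fast one can learn under such constraints.

**Known Results.** Korhonen and Parviainen (2015) bounded the vertex cover number of the moralized graph by $k$ and obtained the running time $4^k n^{2k+O(1)}$. Harviainen and Koivisto (2023) improved this to $2^{O(k)}n^{k+O(1)}$.

Grüttemeier and Komusiewicz (2022) considered the *dissociation number*, the least number of vertex deletions that leave maximum degree at most 1. It can be arbitrarily smaller than the vertex cover number, and dissociation number $k$ implies treewidth at most $k+1$. Their main result (Theorem 17) is an $n^{3k}\cdot k^{O(k)}\cdot|I|^{O(1)}$-time algorithm for this constraint on the moralized graph. It enumerates the deletion set $S$ and the up to $2k$ further ancestors of $S$, and completes the network with a matching. We are not aware of any later improvement. They asked whether $k^{O(k)}$ can be lowered to $2^{O(k)}$, and whether the same constraint on the skeleton admits a polynomial-time algorithm for every fixed $k$.

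**Our Results.** We show that the ancestors of $S$ need not be enumerated. Table 1 summarizes the running times.

| Constraint | Previous bound | This work |
|---|---|---|
| Moralized graph has dissociation number $\le k$ | $n^{3k}k^{O(k)}$ | $(n+m)^k\le n^{2k}$ (Thm 5) |
| | | $(2n)^k\,W$, randomized (Thm 8) |
| Skeleton has dissociation number $\le k$ | open | $(n\delta_{\mathcal F})^k$ (Thm 10) |
| $(k,2k)$-network (contains the first class) | – | $n^k k^{O(k)}$ (Thm 15) |

*Table 1: Running times without the factor $|I|^{O(1)}$. Here, $m$ is the number of arcs of the superstructure, $W$ is the largest score, and $\delta_{\mathcal F}$ is the largest number of potential parent sets of a vertex.*

First, we lower the exponent from $3k$ to $2k$ on all instances and remove the factor $k^{O(k)}$ entirely. Second, with randomization we lower the exponent to $k$. This algorithm is exact, with running time $(2n)^k|I|^{O(1)}$ for polynomially bounded scores. For arbitrary scores it gives a $(1-\varepsilon)$-approximation. The decomposition behind both algorithms also settles the question about skeletons.

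Third, we let the moralized graph minus $S$ be an arbitrary forest, and require only that $S$ has at most $\ell$ ancestors outside $S$. We call such DAGs *$(k,\ell)$-networks*. We find an optimal one deterministically, for arbitrary scores, in $n^k(k+\ell)^{O(k+\ell)}|I|^{O(1)}$ time. For $\ell=2k$, the output scores at least as high as that of the algorithm of Grüttemeier and Komusiewicz, and it has the same treewidth guarantee.

Finally, Theorem 16 shows that none of these problems can be solved in $O(|I|^{k-\varepsilon})$ time unless the Strong Exponential Time Hypothesis (SETH) fails.

Several ingredients are known. The use of matchings and the split of a network into an attic and a basement are due to Grüttemeier and Komusiewicz. Enumerating the deletion set together with an order follows Harviainen and Koivisto. Once a vertex cover is ordered, the other vertices interact only through the cover. For a dissociation set they also compete for partners. We handle this with a Pfaffian sieve of the kind that Gutin, Wahlström, and Yeo (2013) used for matchings with side constraints (see also Marx & Pilipczuk, 2014). The case $\ell=0$ of Theorem 15 is close to tree-augmented naive Bayes learning (Friedman, Geiger, & Goldszmidt, 1997) and to the work of Liu and Willsky (2013) on Gaussian models. The new point is that $\ell$ does not enter the exponent of $n$.

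## 2. Preliminaries

### 2.1 Notation

We write $[k]:=\{1,\dots,k\}$. For a DAG $D$, let $P^D_v$ be the parent set of $v$. The *skeleton* $\mathcal S(D)$ is the underlying undirected graph of $D$. The *moralized graph* $\mathcal M(D)$ additionally joins any two vertices with a common child. A vertex set $S$ is a *dissociation set* of a graph $G$ if every component of $G-S$ has at most two vertices.

### 2.2 Bayesian Network Structure Learning

**Problem Definitions.** We use the setting of Grüttemeier and Komusiewicz. An instance $I=(N,\mathcal F,t,k)$ consists of a set $N$ of $n$ vertices, local scores $\mathcal F=\{f_v\colon 2^{N\setminus\{v\}}\to\mathbb N_0\mid v\in N\}$, and integers $t,k\ge0$. The *score* of a DAG $D$ is $f(D):=\sum_v f_v(P^D_v)$.

In **$(\Pi_1+v)$-Moral BNSL**, we ask for a DAG $D$ on $N$ with $f(D)\ge t$ such that $\mathcal M(D)$ has a dissociation set of size at most $k$. In **$(\Pi_1+v)$-Skeleton BNSL**, the constraint is put on $\mathcal S(D)$ instead. Our algorithms solve the optimization versions. We assume $k\le n-1$, since all constraints in this work are void for $k\ge n-1$.

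**Input Representation.** For each vertex $v$, the input lists the empty set and all parent sets with positive score. These are the *potential parent sets* of $v$. Scores are given in binary. Let $\delta_{\mathcal F}$ be the maximum number of potential parent sets of a vertex. Let $W$ be the largest score, or 1 if all scores are 0. The *superstructure* has an arc $(u,v)$ if $u$ belongs to a potential parent set of $v$. Its number of arcs $m$ satisfies $n+m\le\min(n^2,|I|)$.

**Basic Observations.** For $X\subseteq N\setminus\{v\}$, let
$$\hat f_v(X):=\max_{P\subseteq X}f_v(P).$$
This value is monotone in $X$. It is attained by a potential parent set, so it can be computed by scanning the input. We say that $v$ *chooses from* $X$ if it receives such a best parent set. If every vertex chooses from a set of its predecessors in some linear order, then the result is a DAG.

### 2.3 Algebraic Tools

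The *Pfaffian* of a skew-symmetric matrix $M$ of even order is
$$\operatorname{pf}M=\sum_\mu \operatorname{sgn}(\mu)\prod_{\{i,j\}\in\mu,\ i<j}M_{ij},$$
where $\mu$ ranges over the perfect matchings of the index set and $\operatorname{sgn}(\mu)=\pm1$ depends only on $\mu$. We use three standard facts over a prime field $\mathbb F_p$.

- Pfaffians can be computed with polynomially many field operations (Galbiati & Maffioli, 1994).
- A univariate polynomial of degree at most $d<p$ can be interpolated from $d+1$ values with $d\log^{O(1)}d$ field operations (von zur Gathen & Gerhard, 2013).
- A nonzero polynomial of total degree $d$ vanishes at a uniformly random point with probability at most $d/p$ (Schwartz, 1980; Zippel, 1979).

## 3. BNSL with Small Dissociation Sets

In Section 3.1, we describe networks by an ordered dissociation set and a partition of the other vertices into small blocks. Sections 3.2 and 3.3 give two ways to optimize over this description. Section 3.4 treats the skeleton.

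### 3.1 Spines, Blocks, and Layouts

A *spine* is a sequence $\sigma=(s_1,\dots,s_k)$ of distinct vertices. Given a spine, we write $S_i:=\{s_1,\dots,s_i\}$, $S:=S_k$, and $R:=N\setminus S$. Note that $R\neq\emptyset$. Intuitively, a vertex of level $\lambda$ in the next definition lies between $s_\lambda$ and $s_{\lambda+1}$ in a topological order.

**Definition 1.** A *block* $b$ is either one vertex $u_1\in R$ with a *level* $\lambda_1\in\{0,\dots,k\}$, or an ordered pair of distinct vertices $u_1,u_2\in R$ with levels $0\le\lambda_1\le\lambda_2\le k$. We denote its vertex set by $V(b)$ and define
$$w(b):=\hat f_{u_1}(S_{\lambda_1})+\hat f_{u_2}(S_{\lambda_2}\cup\{u_1\}),$$
$$g_i(b):=\hat f_{s_i}\big(S_{i-1}\cup\{u_j\in V(b)\mid\lambda_j<i\}\big)\qquad\text{for } i\in[k].$$
For a one-vertex block, the second summand of $w(b)$ is omitted.

A *layout* $(B,\alpha)$ consists of a set $B$ of blocks such that every vertex of $R$ lies in exactly one of them, and a map $\alpha\colon[k]\to B$. Its *value* is
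$$\operatorname{val}(B,\alpha):=\sum_{b\in B}w(b)+\sum_{i\in[k]}g_i(\alpha(i)).$$

There are polynomially many blocks, and every layout has value at most $nW$. The map $\alpha$ need not be injective. The next two lemmas show that it suffices to find a spine and a layout of maximum value.

**Lemma 2.** *Given a spine and a layout $(B,\alpha)$, one can compute in polynomial time a DAG $D$ with $f(D)=\operatorname{val}(B,\alpha)$ such that $S$ is a dissociation set of $\mathcal M(D)$.*

*Proof.* Order $N$ as follows: the vertices of level 0, then $s_1$, then the vertices of level 1, then $s_2$, and so on. Within a level, put first vertices of blocks before second vertices of blocks.

The value of the layout has exactly one summand $\hat f_v(X_v)$ for every $v\in N$, and $X_v$ consists of predecessors of $v$. Letting each $v$ choose from $X_v$ gives a DAG $D$ with the claimed score. For every $v$, the set $(X_v\cup\{v\})\cap R$ lies within one block. Hence, every edge of $\mathcal M(D)-S$ lies within one block. $\square$

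**Lemma 3.** *If $\mathcal M(D)$ has a dissociation set of size at most $k$, then some spine has a layout of value at least $f(D)$.*

*Proof.* Extend the dissociation set to a set $S$ of size exactly $k$, and fix a topological order of $D$. This order turns $S$ into a spine. Let the level of $u\in R$ be the number of vertices of $S$ that precede $u$. The components of $\mathcal M(D)-S$, ordered topologically, form a set $B$ of blocks.

The parents of $s_i$ in $R$ are pairwise adjacent in $\mathcal M(D)$, so they lie in one block. Let $\alpha(i)$ be this block, or any block if $s_i$ has no parent in $R$. With $X_v$ as in the previous proof, we have $P_v^D\subseteq X_v$ for all $v$. Thus, $\operatorname{val}(B,\alpha)\ge f(D)$. $\square$

### 3.2 A Deterministic Algorithm

The idea is that one vertex per spine position determines $\alpha$. A layout *respects* the *anchors* $a_1,\dots,a_k\in R$ if $a_i\in V(\alpha(i))$ for all $i$. Anchors need not be distinct.

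**Proposition 4.** *Given a spine and anchors, a maximum-value layout that respects the anchors can be computed in polynomial time.*

*Proof.* For $e\subseteq R$ with $|e|\in\{1,2\}$, let
$$c(e):=\max_{b:\,V(b)=e}\Big(w(b)+\sum_{i:\,a_i\in e}g_i(b)\Big).$$
In a layout that respects the anchors, $\alpha(i)$ is the block containing $a_i$. The optimal value is therefore the maximum of $\sum_e c(e)$ over all partitions of $R$ into sets $e$ of size one or two.

Such partitions correspond to matchings in the complete graph on $R$. Give the edge $\{u,v\}$ the weight $c(\{u,v\})-c(\{u\})-c(\{v\})$. Then the value of a partition is the weight of its matching plus the constant $\sum_{u\in R}c(\{u\})$. A maximum-weight matching can be found in polynomial time (Edmonds, 1965). $\square$

**Theorem 5.** *$(\Pi_1+v)$-Moral BNSL can be solved deterministically in $(n+m)^k\cdot|I|^{O(1)}$ time, and thus in $n^{2k}\cdot|I|^{O(1)}$ time.*

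*Proof.* *Algorithm.* For each spine, fix any vertex $r\in R$. Iterate over all choices of anchors in which each $a_i$ is $r$ or an in-neighbor of $s_i$ in the superstructure. Apply Proposition 4 to each choice, and apply Lemma 2 to the best layout found.

*Running Time.* For each $i$, we select either a superstructure arc $(a_i,s_i)$ or a vertex $s_i$ with the default anchor. This gives at most $(n+m)^k$ choices, each handled in polynomial time.

*Correctness.* Consider a spine and a layout $(B,\alpha)$ of maximum value. Suppose that $\alpha(i)$ contains no in-neighbor of $s_i$. Then $g_i(\alpha(i))=\hat f_{s_i}(S_{i-1})\le g_i(b)$ for every block $b$, so we may replace $\alpha(i)$ by the block of $B$ containing $r$. After all such replacements, the layout respects one of the enumerated choices. By Lemmas 2 and 3, the output is optimal. $\square$

### 3.3 A Randomized Algorithm with Exponent $k$

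We now avoid enumerating the anchors. Fix a spine $\sigma$ and nonempty lists $L=(L_1,\dots,L_k)$ with $L_i\subseteq R$. The lists serve only to recover a solution. An *$L$-layout* is a layout with $V(\alpha(i))\cap L_i\ne\emptyset$ for all $i$. Let $\operatorname{opt}(\sigma,L)$ be the maximum value of an $L$-layout.

We encode all $L$-layouts in one polynomial. It has a variable $x_b$ for each block $b$, a variable $z_{b,i}$ for each block $b$ and $i\in[k]$, and a variable $d_{\{u,v\}}$ for each pair $\{u,v\}\subseteq R$. A variable $y$ records the value, and an auxiliary variable $\xi$ counts assignments of spine positions to blocks. For $X\subseteq[k]$ and $e\subseteq R$ with $|e|\in\{1,2\}$, let
$$E_X(e):=\sum_{b:\,V(b)=e}x_b\,y^{w(b)}\prod_{i\in X:\ e\cap L_i\neq\emptyset}\big(1+\xi\,z_{b,i}\,y^{g_i(b)}\big).$$

Let $R':=\{u'\mid u\in R\}$ be a copy of $R$, and fix a linear order on $R\cup R'$. Let $M_X$ be the skew-symmetric matrix on $R\cup R'$ whose entries above the diagonal are

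- $E_X(\{u,v\})$ at position $\{u,v\}$, for distinct $u,v\in R$,
- $E_X(\{u\})$ at position $\{u,u'\}$, for $u\in R$,
- $d_{\{u,v\}}$ at position $\{u',v'\}$, for distinct $u,v\in R$,

and 0 elsewhere. Writing $[\xi^k]$ for the coefficient of $\xi^k$, we define
$$\Phi:=\sum_{X\subseteq[k]}(-1)^{k-|X|}\,[\xi^k]\operatorname{pf}M_X.$$

**Lemma 6.** *Over every field, $\Phi$ has degree exactly $\operatorname{opt}(\sigma,L)$ in $y$. Its total degree in the remaining variables is $n$.*

*Proof.* A perfect matching of $R\cup R'$ that avoids the zero entries consists of two parts. Its edges meeting $R$ describe a partition of $R$ into singletons and pairs. Its other edges form a perfect matching $J$ on the copies of the paired vertices. The number of these copies is even, so every partition has at least one such $J$.

Expand all sums and products in $\operatorname{pf}M_X$. We obtain one term
$$\pm\prod_{\{u',v'\}\in J}d_{\{u,v\}}\ \prod_{b\in B}x_b\,y^{w(b)}\prod_{(b,i)\in Z}\xi\,z_{b,i}\,y^{g_i(b)}$$
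for each triple $(B,J,Z)$. Here, $B$ is a set of blocks partitioning $R$, the matching $J$ is as above, and $Z\subseteq B\times X$ contains only pairs $(b,i)$ with $V(b)\cap L_i\neq\emptyset$. The sign depends only on $B$ and $J$.

Taking the coefficient of $\xi^k$ keeps the triples with $|Z|=k$. Let $Y$ be the set of indices that occur in $Z$. The triple occurs for $X$ if and only if $Y\subseteq X$. The sum $\sum_{Y\subseteq X\subseteq[k]}(-1)^{k-|X|}$ is 1 if $Y=[k]$ and 0 otherwise. Hence, a triple survives in $\Phi$ exactly if every index occurs once in $Z$. This means that $Z=\{(\alpha(i),i)\mid i\in[k]\}$ for an $L$-layout $(B,\alpha)$.

The term of such a triple has degree $\operatorname{val}(B,\alpha)$ in $y$. Its degree in the other variables is $|J|+|B|+k=|R|+k=n$. These variables determine the triple, so no two surviving terms cancel. $\square$

**Proposition 7.** *In $2^k\cdot W\cdot|I|^{O(1)}$ time, one can compute a random estimate that never exceeds $\operatorname{opt}(\sigma,L)$ and equals it with probability at least $1/2$.*

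*Proof.* *Algorithm.* Find a prime $p$ with $2n^2W<p\le4n^2W$ by a sieve. Substitute independent uniform elements of $\mathbb F_p$ for all variables except $y$ and $\xi$. This turns $\Phi$ into a polynomial $\varphi(y)$ of degree at most $nW$.

For each $y\in\{0,\dots,nW\}$ and each $X\subseteq[k]$, the Pfaffian of $M_X$ is a polynomial in $\xi$ of degree at most $k|R|\le n^2$. Compute its coefficient of $\xi^k$ by evaluation and interpolation. Summing over $X$ with the appropriate signs gives the values $\varphi(0),\dots,\varphi(nW)$. Interpolate $\varphi$ and return its degree, or $-\infty$ if $\varphi=0$.

*Running Time.* We have $\log p\le|I|^{O(1)}$, and each matrix entry is evaluated from its product form using repeated squaring. Thus, each of the $2^k(nW+1)$ pairs $(X,y)$ takes polynomial time. The sieve and the last interpolation take $W\cdot|I|^{O(1)}$ time.

*Correctness.* Substitution cannot increase the degree in $y$. By Lemma 6, the coefficient of $y^{\operatorname{opt}(\sigma,L)}$ in $\Phi$ is a nonzero polynomial of degree $n$. It vanishes with probability at most $n/p\le1/2$. $\square$

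**Theorem 8.** *There is a randomized algorithm for $(\Pi_1+v)$-Moral BNSL with running time $(2n)^k\cdot W\cdot|I|^{O(1)}$. Its output always satisfies the constraint and is optimal with probability at least $2/3$.*

*Proof.* *Algorithm.* Every estimate below is the maximum of $\lceil\log_2(3n)\rceil$ independent runs of Proposition 7.

1. Set $L_i:=R$ for all $i$ and estimate $\operatorname{opt}(\sigma,L)$, for every spine $\sigma$. Keep a spine with the largest estimate.
2. For $i=1,\dots,k$, estimate the optimum with $L_i$ replaced by $\{a\}$, for every $a\in R$. Let $a_i$ be a vertex with the largest estimate, and set $L_i:=\{a_i\}$.
3. Apply Proposition 4 to the anchors $a_1,\dots,a_k$, and return the DAG given by Lemma 2.

*Running Time.* We compute at most $n^k+kn$ estimates, each in $2^k\cdot W\cdot|I|^{O(1)}$ time.

*Correctness.* The output satisfies the constraint by Lemma 2. The algorithm makes $k+1\le n$ selections, and in each of them some candidate preserves the optimal value. Fix one such candidate. Its estimate is exact with probability at least $1-1/(3n)$. In that case the selected candidate also preserves the optimal value, because no estimate is too large. By the union bound, all selections succeed with probability at least $2/3$. The output is then optimal by Lemma 3. $\square$

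Standard rounding removes the dependence on $W$ at a small loss in score.

**Corollary 9.** *For arbitrary scores and $0<\varepsilon<1$, one can compute in $(2n)^k\cdot(|I|/\varepsilon)^{O(1)}$ time a network that satisfies the constraint and, with probability at least $2/3$, has score at least $(1-\varepsilon)$ times the optimum.*

*Proof.* A parent set $P$ creates a clique of size $|P|+1$ in the moralized graph. We may therefore discard all parent sets with more than $k+1$ vertices. Let $W'$ be the largest remaining score. The case $W'=0$ is trivial. Each remaining parent set satisfies the constraint when all other parent sets are empty, so the optimum is at least $W'$.

Let $K:=\lceil n/\varepsilon\rceil$ and apply Theorem 8 to the scores $\lfloor Kf_v(P)/W'\rfloor\le K$. In the original scale, rounding lowers the score of every network by at most $nW'/K\le\varepsilon W'$. $\square$

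### 3.4 An XP-time Algorithm for Skeletons

If only the skeleton is constrained, then a spine vertex may have parents in many blocks. We enumerate these parent sets. They restrict only the levels of the other vertices.

**Theorem 10.** *$(\Pi_1+v)$-Skeleton BNSL can be solved in $\Lambda^k\cdot|I|^{O(1)}$ time, where $\Lambda\le\min(n\delta_{\mathcal F},|I|)$ is the number of pairs of a vertex and one of its potential parent sets.*

*Proof.* *Algorithm.* Iterate over all spines together with potential parent sets $P_i$ of $s_i$ such that $P_i\cap S\subseteq S_{i-1}$. Call a block *admissible* if $u_j\in P_i$ implies $\lambda_j<i$ for all $i$ and $j$. Blocks with all levels 0 are admissible. Let $c(e)$ be the maximum of $w(b)$ over admissible blocks with $V(b)=e$. As in Proposition 4, find a set $B$ of admissible blocks that partitions $R$ and maximizes $\sum_{b\in B}w(b)$. Keep the choice that maximizes
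$$\sum_{i\in[k]} f_{s_i}(P_i)+\sum_{b\in B}w(b).\tag{1}$$

*Running Time.* There are at most $\Lambda^k$ choices, each handled in polynomial time.

*Correctness.* Give $s_i$ the parent set $P_i$, and let the vertices of $R$ choose as in Lemma 2. By admissibility, all arcs go forward in the order from that lemma. Every arc inside $R$ lies within a block. We thus obtain a DAG with score (1) whose skeleton has the dissociation set $S$.

Conversely, let $D$ be an optimal network. We may assume that it uses only potential parent sets, since any other parent set can be replaced by $\emptyset$. Take a dissociation set $S$ of $\mathcal S(D)$ of size $k$. Define the spine, levels, and blocks as in Lemma 3, using the components of $\mathcal S(D)-S$. For $P_i:=P^D_{s_i}$, all these blocks are admissible, and (1) is at least $f(D)$. $\square$

## 4. BNSL with Small Feedback Vertex Sets and Few Ancestors

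In this section, we obtain the exponent $k$ without randomization and without any assumption on the scores. To this end, we enlarge the class of networks.

**Definition 11.** A DAG $D$ on $N$ is a *$(k,\ell)$-network* if there are disjoint sets $S,Q\subseteq N$ with $|S|\le k$ and $|Q|\le\ell$ such that

a) $\mathcal M(D)-S$ is a forest, and

b) all parents of vertices in $S\cup Q$ belong to $S\cup Q$.

By a), the moralized graph has treewidth at most $k+1$. Suppose that $S$ is a dissociation set of $\mathcal M(D)$ with $|S|\le k$. Then at most $k$ components of $\mathcal M(D)-S$ contain a parent of a vertex in $S$. Taking their union as $Q$ shows that $D$ is a $(k,2k)$-network (compare Proposition 9 of Grüttemeier & Komusiewicz, 2022). The new class is strictly larger: directed paths are $(0,0)$-networks and have unbounded dissociation number.

Until the proof of Theorem 15, we fix $S$ and let $R:=N\setminus S$.

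### 4.1 Splitting the Network

Let $Q\subseteq R$. An *attic for $Q$* is a DAG $D_Q$ on $S\cup Q$ such that $\mathcal M(D_Q)-S$ is a forest. A *basement for $Q$* assigns to each $v\in R\setminus Q$ a parent set with at most one vertex in $R$, such that the resulting arcs form no directed cycle. The score of an attic is summed over $S\cup Q$, and that of a basement over $R\setminus Q$. Let $\beta(Q)$ be the maximum score of a basement for $Q$.

**Lemma 12.** *A directed graph on $N$ is a DAG satisfying a) and b) for $S$ and $Q$ if and only if it is the union of an attic and a basement for $Q$.*

*Proof.* $(\Rightarrow)$ By b), all arcs entering $S\cup Q$ belong to the subgraph induced by $S\cup Q$. By a), this subgraph is an attic. A vertex of $R$ with two parents in $R$ would create a triangle in $\mathcal M(D)-S$. Hence, the other arcs form a basement.

$(\Leftarrow)$ No arc leads from $R\setminus Q$ to $S\cup Q$. Thus, the union $D$ is acyclic and satisfies b). The parent sets of the basement create no moral edge inside $R$. We therefore obtain $\mathcal M(D)-S$ from the forest $\mathcal M(D_Q)-S$ by adding the vertices of $R\setminus Q$ in topological order, each with at most one edge to an earlier vertex. This gives a). $\square$

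### 4.2 Scoring All Basements at Once

A set family is *laminar* if any two of its members are disjoint or nested. We call a laminar family of nonempty subsets of $R$ a *hierarchy* if it contains $R$ and all singletons. We show that one weighted hierarchy describes $\beta(Q)$ for every $Q$. The proof is the contraction argument for optimum branchings (Edmonds, 1967; Fulkerson, 1974). It uses that the contractions do not depend on the roots, as in the algorithm of Gabow, Galil, Spencer, and Tarjan (1986).

**Proposition 13.** *One can compute in polynomial time a hierarchy $\mathcal L$ and integers $\pi_C\ge0$ for $C\in\mathcal L$ such that every $Q\subseteq R$ satisfies*
$$\beta(Q)=\beta(\emptyset)-W|Q|+\operatorname{cov}(Q),\qquad\text{where }\operatorname{cov}(Q):=\sum_{C\in\mathcal L:\ C\cap Q\ne\emptyset}\pi_C.$$
*Moreover, an optimal basement for a given $Q$ can be computed in polynomial time.*

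*Proof.* Add a new vertex $\rho$. For distinct $u,v\in R$, introduce arcs $(\rho,v)$ and $(u,v)$ with the nonnegative costs
$$c(\rho,v):=W-\hat f_v(S),\qquad c(u,v):=W-\hat f_v(S\cup\{u\}).$$
Let $\mu(Q)$ be the minimum cost of an arc set in which every vertex is reachable from $Q\cup\{\rho\}$. The inclusion-minimal such sets are the acyclic arc sets with one arc into each vertex of $R\setminus Q$ and no other arcs.

Each minimal set yields a basement whose score is $W|R\setminus Q|$ minus its cost. Conversely, each basement yields a minimal set for which this quantity is at least the score of the basement. Hence,
$$\beta(Q)=W|R\setminus Q|-\mu(Q).$$
An optimal basement is obtained from a minimum-cost arborescence after merging $Q$ into $\rho$. It remains to find $\mathcal L$ and $\pi$ with
$$\mu(Q)=\sum_{C\in\mathcal L:\ C\cap Q=\emptyset}\pi_C\qquad\text{for all }Q\subseteq R.\tag{2}$$

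We do this for arbitrary nonnegative integer costs, by induction on $|R|$. For $v\in R$, let $\eta_v$ be the minimum cost of an arc into $v$, and subtract $\eta_v$ from all arcs into $v$. Let $\mu'$ denote the optimum for the new costs. The description of the minimal arc sets gives
$$\mu(Q)=\mu'(Q)+\sum_{v\in R\setminus Q}\eta_v.$$
Select one arc of cost 0 into every vertex of $R$.

**Case 1: The selected arcs are acyclic.** This includes the case $|R|=1$. Every vertex is reachable from $\rho$ at cost 0, so $\mu'=0$. Take the singletons $\{v\}$ with weights $\eta_v$. If $|R|>1$, add $R$ with weight 0.

**Case 2: The selected arcs contain a cycle.** Its vertex set $K\subseteq R$ has size at least 2. Contract $K$, discard loops, and keep the cheapest of any parallel arcs. Let $\mu^*$ denote the optimum in the contracted graph, and let $Q^*$ be the image of $Q$. Then $\mu'(Q)=\mu^*(Q^*)$. Indeed, contraction preserves reachability, and a solution in the contracted graph lifts to one of the same cost by adding the cycle.

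By induction, (2) holds for $\mu^*$ with some weighted hierarchy. Replace each of its sets by its preimage in $R$. A preimage avoids $Q$ exactly if the set avoids $Q^*$. Add the singletons of $K$ with weight 0, and then increase the weight of $\{v\}$ by $\eta_v$ for every $v\in R$. The result satisfies (2).

There are fewer than $n$ contractions, so the construction takes polynomial time. $\square$

### 4.3 Separating the Contributions of the Ancestors

The function $\operatorname{cov}$ is not additive, because a set $C$ may contain several vertices of $Q$. We make it additive by deciding in advance which vertex is credited with $\pi_C$. Let $q=(q_1,\dots,q_h)$ be a tuple of distinct vertices of $R$. A coloring $\chi\colon\mathcal L\to\{0,\dots,h\}$ *fits* $q$ if every $C\in\mathcal L$ that contains a vertex of $q$ satisfies $\chi(C)\ne0$ and $q_{\chi(C)}\in C$.

The next lemma is in the spirit of color coding (Alon, Yuster, & Zwick, 1995). Its proof uses heavy and light tree nodes (Sleator & Tarjan, 1983) and hashing by residues (Fredman, Komlós, & Szemerédi, 1984).

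**Lemma 14.** *Given a hierarchy $\mathcal L$ and $h\ge1$, one can compute in $h^{O(h)}\cdot n^{O(1)}$ time a family of colorings such that every tuple of $h$ distinct vertices is fitted by one of them.*

*Proof.* *Construction.* View $\mathcal L$ as a tree with root $R$ whose leaves are the singletons. Number its nodes by distinct integers from $[2n]$. For each inner node, call one largest child *heavy*. All other nodes, including the root, are *light*. A light child has at most half the size of its parent. Thus, each path from a leaf to the root contains at most $1+\lfloor\log_2n\rfloor$ light nodes. Set
$$\gamma:=h(1+\lfloor\log_2n\rfloor),\qquad \Gamma:=\gamma^2\lceil\log_2(2n)\rceil+7.$$

For each modulus $p\in[\Gamma]$ and each tuple $(r_1,\dots,r_h)$ of distinct residues modulo $p$, we construct one coloring. Mark a light node with $j$ if its number is congruent to $r_j$. Let $\chi(C)$ be the first mark on the path from $C$ to the root, including $C$ itself, or 0 if there is none.

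*Running Time.* There are at most $\Gamma^{h+1}$ colorings, and $\Gamma=O(h^2\log^3(2n))$. The inequality $x^r\le r!\,e^x$ for $x=\log_2(2n)$ and $r=3h+3$ gives $\Gamma^{h+1}\le h^{O(h)}n^{O(1)}$.

*Correctness.* Given $q$, let $T$ be the union of the paths from the leaves $\{q_j\}$ to the root. These are exactly the nodes that contain a vertex of $q$. For each inner node of $T$, select one of its children in $T$, taking the heavy child whenever it lies in $T$. The edges to the selected children partition the nodes of $T$ into $h$ paths, one ending in each leaf $\{q_j\}$. The top node $t_j$ of the $j$th path is the root or an unselected child. In both cases, $t_j$ is light.

The tree $T$ has at most $\gamma$ light nodes. The product of the absolute pairwise differences of their numbers is positive and at most $(2n)^{\gamma^2}<2^\Gamma$. For $\Gamma\ge7$ we have $\operatorname{lcm}(1,\dots,\Gamma)\ge2^\Gamma$ (Nair, 1982). Hence, some $p\in[\Gamma]$ does not divide this product, and the light nodes of $T$ have distinct residues modulo $p$.

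Let $r_j$ be the residue of $t_j$. For this choice, the marked nodes of $T$ are exactly $t_1,\dots,t_h$. The whole path from $t_j$ to $\{q_j\}$ therefore has color $j$, and $\chi$ fits $q$. $\square$

For a coloring $\chi$ and $j\in[h]$, define
$$R_j:=\{v\in R\mid\chi(\{v\})=j\},\qquad\omega_j(v):=\sum_{C\in\mathcal L:\ v\in C,\ \chi(C)=j}\pi_C.$$
The sets $R_j$ are disjoint, so every $q\in R_1\times\dots\times R_h$ consists of distinct vertices. Each $C$ has only one color and $\pi_C\ge0$. Thus,
$$\sum_{j\in[h]}\omega_j(q_j)\le\operatorname{cov}(\{q_1,\dots,q_h\}).\tag{3}$$
If $\chi$ fits a tuple $q$, then $q\in R_1\times\dots\times R_h$ and equality holds in (3).

### 4.4 A Deterministic Algorithm with Exponent $k$

We now enumerate the shape of the attic and find its vertices by dynamic programming.

**Theorem 15.** *A $(k,\ell)$-network of maximum score can be computed deterministically in $n^k\cdot(k+\ell)^{O(k+\ell)}\cdot|I|^{O(1)}$ time.*

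*Proof.* Given $S$ and $h$, regard $[h]$ as a set of placeholders for the vertices of $Q$. A *pattern* consists of a linear order $\prec$ on $S\cup[h]$ and, for each $x\in S\cup[h]$, a set $A_x\subseteq[h]$ of at most two predecessors of $x$. Let $H$ be the simple graph on $[h]$ obtained by making each set $(A_x\cup\{x\})\cap[h]$ a clique. We require that $H$ is a forest.

For a tuple $q$ of $h$ distinct vertices of $R$, let $Q:=\{q_1,\dots,q_h\}$ and put $q_s:=s$ for $s\in S$. Define
$$F(q):=\sum_{x\in S\cup[h]}\hat f_{q_x}\big(\{s\in S\mid s\prec x\}\cup\{q_j\mid j\in A_x\}\big).$$

**Claim 1.** *For every pattern, there is an attic for $Q$ with score $F(q)$. Conversely, every attic for $Q$ has score at most $F(q)$ for some pattern.*

*Proof.* Let each $q_x$ choose from the set in its summand. The result $D_Q$ is acyclic, and $\mathcal M(D_Q)-S$ is isomorphic to a subgraph of $H$. Thus, $D_Q$ is an attic.

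Conversely, given an attic $D_Q$, let $\prec$ be a topological order and let $A_x$ index the parents of $q_x$ in $Q$. Three such parents would form a triangle in $\mathcal M(D_Q)-S$, so $|A_x|\le2$. The graph $H$ is a copy of the forest $\mathcal M(D_Q)-S$. Every parent set is contained in the set in the corresponding summand of $F(q)$. $\Diamond$

*Algorithm.* Iterate over all $S\subseteq N$ with $|S|\le k$ and apply Proposition 13. Then iterate over all $h\in\{0,\dots,\ell\}$, all patterns, and all colorings from Lemma 14 for which no $R_j$ is empty. For $h=0$, no coloring is needed. For each choice, maximize
$$\Psi(q):=F(q)+\beta(\emptyset)-Wh+\sum_{j\in[h]}\omega_j(q_j)$$
over $q\in R_1\times\dots\times R_h$. For the best result overall, return the union of the attic from Claim 1 and an optimal basement for $Q$.

It remains to describe the maximization. The summand of $F$ for $x$ depends only on the $q_j$ with $j\in(A_x\cup\{x\})\cap[h]$. This index set is a clique of the forest $H$. Up to a constant, $\Psi$ therefore has the form
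$$\sum_{j\in[h]}\psi_j(q_j)+\sum_{\{i,j\}\in E(H)}\psi_{ij}(q_i,q_j).$$
Root each tree of $H$ and compute, from the leaves upwards and for all $v\in R_i$,
$$T[i,v]:=\psi_i(v)+\sum_{j\text{ child of }i}\ \max_{u\in R_j}\big(\psi_{ij}(v,u)+T[j,u]\big).$$
By induction, $T[i,v]$ is the maximum contribution of the subtree of $i$ subject to $q_i=v$. Maximizing at each root and tracing back gives an optimal $q$.

*Running Time.* There are at most $(k+1)n^k$ sets $S$. For each $h$, there are at most $(k+h)!\,(h+1)^{2(k+h)}$ patterns and $h^{O(h)}n^{O(1)}$ colorings. Each combination takes polynomial time.

*Correctness.* By Proposition 13 and (3), every tuple considered satisfies $\Psi(q)\le F(q)+\beta(Q)$. By Lemma 12, the output is thus a $(k,\ell)$-network whose score is at least the largest value of $\Psi$ found.

Now let $D$ be an optimal $(k,\ell)$-network with sets $S$ and $Q$, and let $q$ enumerate $Q$. By Lemma 12 and Claim 1, some pattern satisfies $F(q)+\beta(Q)\ge f(D)$. By Lemma 14, some enumerated coloring fits $q$. For these choices, $q$ is considered and $\Psi(q)=F(q)+\beta(Q)\ge f(D)$. Hence, the output is optimal. $\square$

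## 5. On the Optimality of the Exponent

SETH implies that there is no $\varepsilon>0$ for which satisfiability of CNF formulas $\phi$ with $\nu$ variables can be decided in $2^{(1-\varepsilon)\nu}|\phi|^{O(1)}$ time. For lower bounds on randomized algorithms, we assume SETH for bounded-error algorithms. The next proof combines the variable grouping of Pătraşcu and Williams (2010) with a variant of the Set Cover reduction of Grüttemeier and Komusiewicz (2022, Theorem 7).

**Theorem 16.** *Fix $k\ge2$, $\ell\ge0$, and $0<\varepsilon<1$. Unless SETH fails, there is no $O(|I|^{k-\varepsilon})$-time algorithm for $(\Pi_1+v)$-Moral BNSL, for $(\Pi_1+v)$-Skeleton BNSL, or for finding an optimal $(k,\ell)$-network. This holds even if all scores are 0 or 1, all potential parent sets have size at most 2, and the superstructure is acyclic.*

*Proof.* *Construction.* Split the $\nu$ variables of a CNF formula $\phi$ into $k$ groups of size at most $\lceil\nu/k\rceil$. Let $U$ have one element for each clause and one for each group. An assignment $\tau$ to one group *covers* this group and all clauses that it satisfies.

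Create a vertex $v_\tau$ for each such $\tau$, and two vertices $u$ and $u'$ for each $u\in U$. Set $f_u(\{v_\tau,u'\}):=1$ whenever $\tau$ covers $u$, and set all other scores to 0. Let $t:=|U|$. The instance has the stated form. Its size and construction time are at most $2^{\nu/k}|\phi|^{O(1)}$.

*Correctness.* $(\Rightarrow)$ A satisfying assignment consists of $k$ group assignments that cover $U$. Let $S$ be the set of their vertices. Give each $u\in U$ a parent set $\{v_\tau,u'\}$ of score 1 with $v_\tau\in S$, and leave all other parent sets empty. This DAG $D$ has score $t$. The vertices of $S$ have no parents, and $\mathcal M(D)-S$ contains only the edges $\{u,u'\}$. Thus, $D$ satisfies all three constraints.

$(\Leftarrow)$ In a DAG of score at least $t$, each $u\in U$ has a parent set $\{v_\tau,u'\}$ where $\tau$ covers $u$. Suppose that $k+1$ different assignments $\tau$ occur. Then there are $k+1$ disjoint triples $\{v_\tau,u,u'\}$. Each is a triangle in the moralized graph and a three-vertex path in the skeleton. This violates each of the three constraints. Hence, at most $k$ assignments cover $U$. They cover all $k$ groups, so there is exactly one per group, and together they satisfy $\phi$.

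An $O(|I|^{k-\varepsilon})$-time algorithm would therefore decide $\phi$ in $2^{(1-\varepsilon/k)\nu}|\phi|^{O(1)}$ time. $\square$

The quantities $n$, $n+m$, and $\Lambda$ are all at most $|I|$. Under SETH, the exponent $k$ in Theorems 5, 8, 10, and 15 thus cannot be replaced by $k-d(k)$ for any unbounded function $d$, even at the price of an extra factor depending on $k$. For Theorem 5, this refers to the bound $(n+m)^k$.

## 6. Conclusion

We have lowered the exponent of $n$ for learning networks with dissociation number $k$ from $3k$ to $2k$ in general, and to the optimal value $k$ with randomization when scores are polynomially bounded. On the larger class of $(k,2k)$-networks, the optimal exponent is attained deterministically for all scores.

One gap remains. If the scores are arbitrary and the output must be an exact optimum among networks of dissociation number at most $k$, then our bounds on the exponent of $n$ are $k$ and $2k$. To close this gap, it would suffice to find an optimal layout for a given spine in $g(k)\cdot|I|^{O(1)}$ time. This is a weighted matching problem with $k$ side constraints. It resembles Conjoining Matching, for which the algorithm of Gutin et al. (2013) also needs randomization and small weights. A second question is whether the factor $(k+\ell)^{O(k+\ell)}$ in Theorem 15 can be made single-exponential.
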